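# Private Information Retrieval with General Access Structure: Two-File Capacity, Universality, and Convergence to Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round private information retrieval (PIR) from replicated servers with arbitrary response and collusion patterns. User secrecy is perfect, the error vanishes, and no server secrecy is required. We prove three relations with secret sharing.

1. When at least half of the files are retrieved, in particular one file out of two, we determine the download region of every access structure. It is given by an entropy formula over sharings of a single bit, with no bound on the alphabets.
2. For every fixed number $f\ge2$ of files, PIR without collusion is universal. The optimal total share size of any access structure, with negligible error and leakage, differs by an explicit integer from the optimal download of an explicit response pattern. The same holds for the minimum of any integer linear functional over normalized almost entropic functions. Hence linear protocols can be suboptimal, and deciding whether the capacity equals a given rational number is impossible, even when every minimal response set has four servers.
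3. For every access structure, the $f$-file PIR capacity exceeds this secret sharing capacity by an amount between $0$ and $1/f$. The order $1/f$ is attained with five servers.

## I. Introduction

### A. Private Information Retrieval with Response and Collusion Patterns

In PIR [1], a user downloads one of $f$ files from $n$ servers and hides which file it is. Song and Hayashi [2] described the servers by an access structure $(\mathfrak A,\mathfrak B)$. The answers of any set in $\mathfrak A$ must suffice for decoding, and the queries of any set in $\mathfrak B$ must be independent of the demand.

They treated symmetric PIR (SPIR), which also requires *server secrecy*: the user learns nothing about the other files. They converted every SPIR protocol into a non-perfect secret sharing (NSS) protocol of the same rate, and every linear NSS protocol into an SPIR protocol. The first conversion uses server secrecy, so it gives no bound for PIR itself.

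For PIR itself, the capacity is known for special structures. Sun and Jafar solved the threshold case [3], [4]. Yao, Liu and Kang [5] solved arbitrary collusion patterns when all servers respond. Banawan and Ulukus considered non-colluding servers that all respond, and solved unequal downloads for two or three files [6] and the retrieval of at least half of the files [7]. For a threshold extension of the latter, see [8]. In all these results, linear protocols are optimal and the capacity is given by a finite formula or a linear program (LP).

This paper treats PIR when both patterns are arbitrary. Table I summarizes the situation.

**Table I. Capacity with and without server secrecy**

| Response | Collusion | SPIR | PIR with $f$ files |
|---|---|---|---|
| all servers | arbitrary | LP [9] | LP [5] |
| arbitrary | none | LP (Section VII-B) | undecidable for each $f\ge2$ (Corollary 2) |
| arbitrary | arbitrary | at most that of NSS [2] | formula for $f=2$ (Theorem 1); within $1/f$ of NSS (Theorem 3) |

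### B. Main Results

The first result is a capacity theorem for every access structure. Suppose that the user wants $p\ge f/2$ files. Call two random vectors $X,Y$ a *sharing of a bit* if no set in $\mathfrak B$ can distinguish them. Up to closure, a download vector $d$ is achievable exactly when some sharing of a bit and some $\lambda>0$ satisfy
$$\lambda\sum_{j\in A\setminus S}d_j\ \ge\ [\lambda-H(Y_S)]^+ +\frac{f-p}{p}\,H(X_A|X_S)\qquad (S\subseteq A\in\mathfrak A).$$
The formula contains no files, queries or decoders.

The second result concerns the retrieval of one file, for any fixed $f\ge2$. Given any access structure, we construct a response pattern on non-colluding servers and an integer $a$ such that
$$\frac1{C^f_{\rm PIR}(\text{new structure})}=a+\frac1{C_{\rm NSS}(\text{given structure})}.$$
Here $C_{\rm NSS}$ allows negligible error and leakage. The same construction encodes linear optimization over the entropy cone. It follows that the download region need not be a polyhedron, that linear protocols can be suboptimal, and that the exact capacity is undecidable. Nonlinear protocols were known to help when storage is charged [10], whereas storage is free here. With server secrecy, the capacity of the same structures is given by an LP.

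The third result is
$$C_{\rm NSS}\le C^f_{\rm PIR}\le C_{\rm NSS}+1/f$$
for every access structure. Thus the secret sharing bound of [2] survives without server secrecy, at a cost of $1/f$. The capacities in [3]–[5] converge exponentially in $f$, but in general the order $1/f$ cannot be improved.

### C. Basic Idea in the Conversions

For the first result, the user shares the bit "this file is wanted", independently for every possible content of every file. Wanted files are thereby encoded according to $Y$, and unwanted files according to $X$. Each server returns a hash of its encodings. This is efficient when $Y$ has large joint entropy and $X$ has small joint entropy, much like the injective and lossy modes of [11]. Conversely, take any protocol and freeze all but $f-p$ files. If $p\ge f/2$, the remaining files can be all wanted or all unwanted. The answers in these two cases provide $Y$ and $X$.

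For the second result, tight response sets force some servers to reveal a separate part of every file. These parts are side information with which the user cancels the interference in other answers. A response set can therefore express that one variable is a function of others. As in the work of Chan and Grant on network codes [12], we describe an entropy function by one variable for each subset, tied together by such dependencies.

### D. Organization

Section II contains the definitions and Section III states the results. Sections IV, V and VI prove the three theorems. Section VII gives examples and Section VIII concludes.

*Notations.* We write $[n]=\{1,\dots,n\}$, $[t]^+=\max\{t,0\}$, $X_S=(X_j)_{j\in S}$ and $d(S)=\sum_{j\in S}d_j$. The files other than $M_k$ are denoted by $M_{-k}$. For a set function $h$, we put $h(S|S')=h(S\cup S')-h(S')$ and omit braces around singletons. Logarithms are binary.

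## II. Formal Definition of PIR and NSS

**Definition 1 (Access structure [2]).** An access structure on $[n]$ is a pair of disjoint nonempty collections $\mathfrak A,\mathfrak B\subseteq2^{[n]}$, where $\mathfrak A$ is closed under supersets and $\mathfrak B$ under subsets. Members of $\mathfrak A$ are called response sets. The structure is *non-colluding* if $\mathfrak B$ consists of the sets of size at most one.

### A. Formal definition of PIR

**Definition 2 (PIR protocol).** Let $1\le p<f$. Every server stores independent uniform files $M_1,\dots,M_f\in\mathcal M$, where $m=|\mathcal M|$. A *demand* is a $p$-subset $K\subset[f]$. For each demand, a protocol specifies the distribution of a finite-valued query $Q=(Q_1,\dots,Q_n)$, independent of the files. Server $j$ returns $D_j\in\mathcal D_j$, a function of $Q_j$ and the files.

- **User secrecy.** For every $B\in\mathfrak B$, the distribution of $Q_B$ does not depend on $K$.
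- **Error.** The error $\alpha$ is the maximum, over $K$ and $A\in\mathfrak A$, of the probability that the best decoder fails to recover $M_K$ from $(Q,D_A)$.

The protocol is *linear* if the files are vectors over a finite field and, for each fixed query, the answers are linear in the files.

Shared randomness of the servers is unnecessary, since the user could draw it and attach it to every query. As in [2], we count the answers of all servers, whether or not they arrive, and we do not count the upload.

**Definition 3 (Download region and capacity).** A vector $d\in\mathbb R_{\ge0}^n$ is *achievable* if some sequence of protocols has $m\to\infty$, $\alpha\to0$ and
$$\limsup\frac{\log|\mathcal D_j|}{p\log m}\le d_j\qquad(j\in[n]).$$
The closed set of achievable vectors is denoted by $\mathcal R_{f,p}$. The capacity is defined by $1/C^f_{\rm PIR}=\min\{d([n]):d\in\mathcal R_{f,1}\}$.

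Given $d\in\mathcal R_{f,1}$, we can pass to a subsequence along which $H(D_S,M_J|Q)/\log m$ converges for all $S$, $J$ and all demands $k$. We write $H_k$ and $I_k$ for the resulting entropies and mutual informations. They obey the usual information inequalities, the files are independent with entropy one, and
$$H_k(D_j)\le d_j,\qquad H_k(M_k|D_A)=0,\qquad H_k(D_B,M_J)=H_1(D_B,M_J)\tag{1}$$
for $A\in\mathfrak A$ and $B\in\mathfrak B$. The second relation is Fano's inequality. The third follows from user secrecy, because $H(D_B,M_J|Q)=H(D_B,M_J|Q_B)$.

### B. Entropy functions and NSS

For a finite set $E$, let $\bar\Gamma^*_E$ be the closure of the set of functions $S\mapsto H(Z_S)$, where $(Z_e)_{e\in E}$ are finite-valued random variables. Its members are called *almost entropic*. It is a convex cone, and it is closed under conditioning. Let $\Gamma^{\rm lin}_E$ be the closed convex subcone generated by the rank functions of subspace arrangements over finite fields. We use two known facts.

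**Proposition 1 (Chan and Yeung [13]).** Let $h\in\bar\Gamma^*_E$. Along some sequence $N\to\infty$, there are random variables $(Z_e)_{e\in E}$ such that every $Z_S$ is uniform on its support and $H(Z_S)=Nh(S)+o(N)$.

**Proposition 2 (Matúš [14]; see [15, Theorem 9]).** Let $h\in\bar\Gamma^*_E$, $e\in E$ and $t\ge0$. Extend $h$ to a new element $e'$ by $h(S\cup e')=\min\{h(S)+t,\ h(S\cup e)\}$. The extension is almost entropic.

**Definition 4 (NSS capacity).** $C_{\rm NSS}(\mathfrak A,\mathfrak B)$ is the maximum of $h(0)/\sum_{j\in[n]}h(j)$ over nonzero $h\in\bar\Gamma^*_{\{0\}\cup[n]}$ satisfying
$$h(0|A)=0\quad(A\in\mathfrak A),\qquad h(0|B)=h(0)\quad(B\in\mathfrak B).\tag{2}$$

The element $0$ is the secret. This is the optimal rate when the missing and leaked information are negligible compared with the secret [15], [16]. The maximum exists by compactness. Giving an independent additive sharing to each response set shows that $1/C_{\rm NSS}\le n2^n$.

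## III. Main Results

### A. Equivalence with the sharing of a bit

**Definition 5.** A *sharing of a bit* is a pair $(X,Y)$ of random vectors on a finite set $\mathcal X_1\times\dots\times\mathcal X_n$ such that $X_B$ and $Y_B$ have the same distribution for every $B\in\mathfrak B$.

**Protocol 1.** Let $(X,Y)$ be a sharing of a bit and $N$ a block length.

- **Query.** For every $i\in[f]$ and $a\in\mathcal M$, the user independently draws $c_i(a)$. It consists of $N$ independent copies of $Y$ if $i\in K$, and of $X$ otherwise. Server $j$ receives the $j$-th components $c_i(a)_j$ for all $i$ and $a$. It also receives an independent, uniformly random function $F_j:(\mathcal X_j^N)^f\to\mathcal D_j$.
- **Answer.** Server $j$ returns $F_j(c_1(M_1)_j,\dots,c_f(M_f)_j)$.

**Theorem 1.** Let $f/2\le p<f$ and $\rho=(f-p)/p$. For every access structure, $\mathcal R_{f,p}$ is the closure of the set of $d\ge0$ for which some sharing of a bit $(X,Y)$ and some $\lambda>0$ satisfy
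$$\lambda\,d(A\setminus S)\ \ge\ [\lambda-H(Y_S)]^+ +\rho\,H(X_A|X_S)\qquad\text{for all }S\subseteq A\in\mathfrak A.\tag{3}$$
Every point of $\mathcal R_{f,p}$ is approached by Protocol 1.

**Corollary 1.** Let $f/2\le p<f$ and let the structure be non-colluding. Then $d\ge0$ belongs to $\mathcal R_{f,p}$ if and only if some $g\in\bar\Gamma^*_{[n]}$ satisfies
$$d(A\setminus S)\ge\Big[1-\sum_{j\in S}g(j)\Big]^+ +\rho\,g(A|S)\qquad\text{for all }S\subseteq A\in\mathfrak A.$$

*Proof.* The stated set is closed, since $\rho g([n])\le d([n])$ bounds $g$. Given (3), take $g(S)=H(X_S)/\lambda$ and use $H(Y_S)\le\sum_{j\in S}H(X_j)$.

Conversely, approximate $(1+\epsilon)g$ by the entropy function of some $X$. Let $\lambda=1$, and let $Y$ have independent coordinates distributed as those of $X$. For a close enough approximation, (3) holds for $S=A$. For the other $S$, it holds after increasing each $d_j$ by $O(\epsilon)$. ∎

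### B. Conversion from entropy functions and NSS to non-colluding PIR

**Theorem 2.** Fix $f\ge2$.

(a) Given a nonempty finite set $E$ and a linear functional $\ell$ with integer coefficients, one can compute an integer $a$ and a non-colluding access structure, whose minimal response sets all have four servers, such that
$$1/C^f_{\rm PIR}=a+\min\{\ell(h):h\in\bar\Gamma^*_E,\ h(E)\le1\}.$$
Linear protocols need total download at least $a+\min\{\ell(h):h\in\Gamma^{\rm lin}_E,\ h(E)\le1\}$.

(b) Given any access structure $(\mathfrak A,\mathfrak B)$, one can compute an integer $a$ and a non-colluding access structure such that
$$1/C^f_{\rm PIR}=a+1/C_{\rm NSS}(\mathfrak A,\mathfrak B).$$

In both cases, the capacity is approached by protocols with zero error.

The constructed structures have exponentially many servers.

**Corollary 2.** Fix $f\ge2$, and consider non-colluding structures whose minimal response sets all have four servers.

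(i) For one of them, the rates of linear protocols over all finite fields are bounded away from the capacity.

(ii) For one of them, $\mathcal R_{f,1}$ is not a polyhedron.

(iii) No algorithm decides, given such a structure and an integer $b$, whether $1/C^f_{\rm PIR}=b$.

### C. Conversion between PIR and NSS with the same access structure

**Theorem 3.** For every access structure and every $f\ge2$,
$$C_{\rm NSS}\le C^f_{\rm PIR}\le C_{\rm NSS}+\frac1f.$$
There is a structure on five servers with $C^f_{\rm PIR}\ge C_{\rm NSS}+\frac1{25f}$ for all $f\ge2$.

## IV. Proof of Equivalence with the Sharing of a Bit

This section proves Theorem 1. Put $u=f-p$, so that $1\le u\le p$.

### A. Conversion from a sharing of a bit to PIR

Assume (3) and fix $0<\epsilon<\lambda/(3f)$. Run Protocol 1 with
$$m=\lfloor2^{N(\lambda-3f\epsilon)}\rfloor,\qquad|\mathcal D_j|=\lceil2^{Np\lambda d_j}\rceil.$$
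User secrecy holds exactly, because the entries $c_i(a)$ are independent and $X_B$ has the distribution of $Y_B$.

Fix $K$ and $A\in\mathfrak A$. Call $x\in\prod_{j\in A}\mathcal X_j^N$ *typical for $X$* if, for every $S\subseteq A$, the probability of $x_S$ under $N$ copies of $X_S$ lies between $2^{-N(H(X_S)+\epsilon)}$ and $2^{-N(H(X_S)-\epsilon)}$. Define typicality for $Y$ in the same way.

A *candidate* consists of values $a_i\in\mathcal M$ for $i\in K$ and sequences $x_i$ typical for $X$ for $i\notin K$. For each $j\in A$, it determines an argument of $F_j$ with entries $c_i(a_i)_j$ and $(x_i)_j$. The decoder finds a candidate that reproduces $D_A$ and outputs $(a_i)_{i\in K}$.

With probability tending to one, every $c_i(M_i)_A$ is typical, so the true candidate is available. Condition on the files and on such values of the $c_i(M_i)$. Classify a wrong candidate by two data:

- the number $r\in[p]$ of indices $i\in K$ with $a_i\ne M_i$;
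- the set $S\subseteq A$ of servers at which its argument equals the true argument.

Fix $r$ and $S$. There are at most $2^pm^r$ choices of $(a_i)$. For each choice, the $r$ wrong entries agree with the true ones on $S$ with probability at most $2^{-Nr(H(Y_S)-\epsilon)}$. At most $2^{Nu(H(X_A|X_S)+2\epsilon)}$ choices of $(x_i)$ agree with the truth on $S$. Finally, the functions $F_j$ for $j\in A\setminus S$ all collide with probability at most $2^{-Np\lambda d(A\setminus S)}$.

By (3),
$$r(\lambda-H(Y_S))+uH(X_A|X_S)-p\lambda d(A\setminus S)\le0.$$
Hence the product of the four factors is at most $2^p2^{N\epsilon(-3fr+r+2u)}\le2^p2^{-Nf\epsilon}$. Summing over $r$ and $S$ shows that the error tends to zero. Thus $\lambda d/(\lambda-3f\epsilon)$ is achievable. Letting $\epsilon\to0$ gives $d\in\mathcal R_{f,p}$.

### B. Conversion from PIR to a sharing of a bit

Take a protocol with error $\alpha$. Put $b_j=\log|\mathcal D_j|$ and $L=(1-\alpha)p\log m-1$, and assume $L>0$. Under the demand $K$, let
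$$\varphi_K(J,S)=H(D_S|Q,M_{[f]\setminus J}),\qquad\psi_K(A,S)=H(D_A|D_S,Q,M_K).$$
For $S\subseteq A\in\mathfrak A$, Fano's inequality and the independence of the files give
$$L\le I(M_K;D_S|Q)+I(M_K;D_A|D_S,Q)\le\varphi_K(K,S)+b(A\setminus S)-\psi_K(A,S).\tag{4}$$

The function
$$J\mapsto\varphi_K(J,S)=H(D_S,M_{[f]\setminus J}|Q)-(f-|J|)\log m$$
is submodular and vanishes at $\emptyset$. Since $u\le p$, Han's inequality yields
$$\binom pu^{-1}\sum_{J\subseteq K,\ |J|=u}\varphi_K(J,S)\ \ge\ \rho\,\varphi_K(K,S).\tag{5}$$

Let $\nu$ be the number of pairs $J\subseteq K\subset[f]$ with $|J|=u$ and $|K|=p$. For each pair, perform the following experiment independently. Draw the query for the demand $K$ once, and draw the files outside $J$ once. Then draw $M_J$ independently $N$ times and record the $N$ answers of each server. Let $Y_j$ be the list of all $N\nu$ answers of server $j$.

Define $X$ in the same way, except that the experiment for $(J,K)$ uses the demand $[f]\setminus J$. By user secrecy, $(X,Y)$ is a sharing of a bit.

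The variables drawn only once have entropy independent of $N$. Given these variables, the repetitions are independent. Write $\mathbb E$ for the average over all demands. Conditioning on these variables and using (5), we obtain
$$H(Y_S)\ge N\nu\rho\,\mathbb E\,\varphi_K(K,S),\qquad H(X_A|X_S)=N\nu\,\mathbb E\,\psi_K(A,S)+O(1).$$
The second relation uses that every demand occurs equally often as $[f]\setminus J$.

Put $\lambda=N\nu\rho L$. Averaging (4) and multiplying by $N\nu\rho$ gives
$$\lambda\,b(A\setminus S)/L\ \ge\ \lambda-H(Y_S)+\rho H(X_A|X_S)-O(1),$$
where the $O(1)$ term is absent for $S=A$. Since $X_j$ consists of $N\nu$ answers, we also have $\lambda\,b(A\setminus S)/L\ge\rho H(X_A|X_S)$.

Therefore, for every $\epsilon>0$ and large $N$, the vector $(b_j/L+\epsilon)_j$ satisfies (3), and so does every larger vector. Along a sequence of protocols achieving $d$, we have $\limsup b_j/L\le d_j$. This proves Theorem 1. ∎

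## V. Proof of Conversion from Entropy Functions to Non-Colluding PIR

### A. The response pattern

Fix a finite set $E$, a subset $o\subseteq E$ and an integer $T\ge3$. Put $\kappa=T(T+1)$. A *rule* is a pair $(P,v)$, where $P$ consists of one or two subsets of $E$ and $v$ is a subset of their union.

There are *list servers* and *sum servers*. These names describe Protocol 2 below, and the converse assumes nothing about how the servers answer. For each $v\subseteq E$, there is a list server $z_v$ and a sum server $y_v$. The *basic sets* are the following.

- For each rule $(P,v)$, one set consists of the servers $z_w$ for $w\in P$, the server $y_v$, and $T-|P|$ new sum servers called *fillers*.
- One further set $A_*$ consists of $z_o$, new sum servers $y'_1,\dots,y'_{T-1}$, and one new filler.

Every basic set has $T+1$ servers. The response sets are the supersets of basic sets, and there is no collusion. We write $A_v$ for the basic set of the rule $(\{v\},v)$. For a basic set $A$, we write $A^-$ for its list servers and $A^+$ for its sum servers.

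Let
$$\mathcal H=\{h\in\bar\Gamma^*_E:\ h(o)\le1,\ h(E)\le T(T-2)/3\}.$$
For $h\in\mathcal H$, put $s_v=(T+h(v))/\kappa$. Then $\frac1{T+1}\le s_v\le\frac13$ and $s_o\le\frac1T$.

Give $z_v$ and $y_v$ the *width* $s_v$, and give each $y'_i$ the width $s_o$. Give the fillers of each basic set equal widths, chosen so that the widths in that set sum to one. By the bounds on $s_v$ and $s_o$, every filler has width in $[0,\frac1{T+1}]$. Let $d^h_j$ be the width of $j$ for a sum server, and $f$ times its width for a list server.

### B. The protocol

**Lemma 1.** For every $h\in\mathcal H$, the vector $d^h$ is achievable with zero error.

*Proof.* Take $(Z_e)$ from Proposition 1 and an independent uniform string $U$ of $\lceil TN\rceil$ bits. Let $\Omega$ be the support of $(U,Z_E)$. For each server $j$, define a map $\phi_j$ on $\Omega$ as follows.

- For $z_v$ and $y_v$, it is $(U,Z_v)$.
- For $y'_i$, it is $(U,Z_o)$.
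- For a filler of width $s$, it is the first $\lfloor\kappa Ns\rfloor\le TN$ bits of $U$.

Each $\phi_j$ has fibres of equal size. Identify its image with a cyclic group $G_j$. Then $\log|G_j|$ is $\kappa N$ times the width of $j$, up to $o(N)$. In every basic set, the maps of the list servers determine the maps of the sum servers.

Let $m$ be the largest multiple of $|\Omega|$ with $m\le\prod_{j\in A}|G_j|$ for all basic $A$. Since $\log|\Omega|\le\kappa N/3+o(N)$, we have $\log m=\kappa N+o(N)$. Put $\mathcal M=\Omega\times[m/|\Omega|]$, and regard $\phi_j$ as a map on $\mathcal M$.

Choose independent uniform permutations $\pi_j$ of $\mathcal M$, and let $t=\lceil N\rceil$. The map $\phi_j\pi_j$ is constant on a given $t$-set with probability at most $|G_j|^{1-t}$. So, for a basic $A$, the expected number of $t$-sets on which $(\phi_j\pi_j)_{j\in A}$ is constant is at most
$$\binom mt m^{1-t}\le m/t!\to0.$$
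Fix permutations for which there is no such $t$-set for any basic $A$.

Join two elements of $\mathcal M$ if $(\phi_j\pi_j)_{j\in A}$ agrees on them for some basic $A$. This graph has maximum degree $O(N)$, so it has a proper colouring $\chi$ with $O(N)$ colours. For every basic $A$, the map
$$a\mapsto\big(\chi(a),\ (\phi_j\pi_j(a))_{j\in A}\big)\tag{6}$$
is then injective. The maps $\pi_j$ and $\chi$ are public.

**Protocol 2.** To retrieve file $k$, the user draws independent uniform permutations $\sigma_1,\dots,\sigma_f$ of $\mathcal M$.

- **Query.** Server $j$ receives this list with $\sigma_k$ replaced by $\pi_j\sigma_k$.
- **Answer.** Server $j$ applies its $i$-th permutation to $M_i$ and obtains $a_i$. A list server returns $(\phi_j(a_i))_{i\in[f]}$. A sum server returns $\sum_i\phi_j(a_i)$. Every server also returns $(\chi(\pi_j^{-1}a_i))_{i\in[f]}$.

Each server sees $f$ independent uniform permutations, so user secrecy holds. In a basic set, the list servers reveal $\phi_j(\sigma_iM_i)$ for all $i\ne k$. These values determine the corresponding terms at the sum servers, which the user subtracts. The user thus knows the image of $\sigma_kM_k$ under (6) and recovers $M_k$. The colours cost $O(\log N)$ bits, so the normalized download tends to $d^h$. ∎

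### C. The converse

Define the following affine functions of the download vector $d$:
$$u_v=d_{z_v}-(f-1)\big(1-d(A_v^+)\big),\qquad\delta_A=\sum_{z_v\in A}u_v+d(A^+)-1\quad(A\text{ basic}).$$
If $A^-=\{z_v\}$ and $y\in A^+$, put $\theta_{A,y}=u_v-d_y+2\delta_A$. Finally, let
$$\Delta=\sum_{A\text{ basic}}\delta_A+\sum_{v\subseteq E}\theta_{A_v,y_v}+\sum_{i=1}^{T-1}\theta_{A_*,y'_i},\qquad\hat h(v)=\kappa(u_v-u_\emptyset).$$

All coefficients are integers. The coefficients of the coordinates in $\delta_A$ are nonnegative, and they are positive on $A$. Those in $\theta_{A,y}$ are therefore nonnegative. Hence every coordinate has a positive coefficient in $\Delta$.

At $d=d^h$ we have $u_v=s_v$, and so
$$\Delta=0,\qquad\hat h=h.\tag{7}$$

**Lemma 2.** Let $c=2\kappa^2(|E|+5)$. If $d$ is achievable, then $\Delta\ge0$ and some $h'\in\bar\Gamma^*_E$ satisfies
$$h'(o)\le1,\qquad\max_v|h'(v)-\hat h(v)|\le c\Delta.$$
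If $d$ is achievable by linear protocols, then $h'$ can be taken in $\Gamma^{\rm lin}_E$.

*Proof.* We use the limits in (1). For a set $S$ of servers, let
$$g(S)=H_1(D_S|M_{-2}).$$
This measures the interference from file 2 when file 1 is wanted. The function $g$ is almost entropic and is at most one.

*Step 1: list servers.* Decoding from $A_v$ gives $I_i(M_i;D_{z_v})\ge1-d(A_v^+)$ for every $i$. By (1), this mutual information is the same under every demand. Since the files are independent, for all $k$ and $k'$ we get
$$H_{k'}(D_{z_v}|M_{-k})\le d_{z_v}-\sum_{i\ne k}I_{k'}(M_i;D_{z_v})\le u_v.\tag{8}$$
In particular, $g(z_v)\le u_v$.

*Step 2: sum servers.* Let $A$ be basic and $y\in A^+$. By (8),
$$I_1(M_1;D_{A^-})\le H_1(D_{A^-}|M_{-1})\le\sum_{z_v\in A}u_v.$$
Expand $1=I_1(M_1;D_A)$ by the chain rule, taking first $A^-$, then $y$, and then the rest. This gives
$$1\le\sum_{z_v\in A}u_v+d(A^+)-H_1(D_y|D_{A^-},M_1).$$
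Under demand 2, relation (1) gives $1\le H_2(D_A|M_{-2})\le\sum_{j\in A}g(j)$. Since $M_{-2}$ contains $M_1$, these two inequalities imply
$$g(y|A^-)\le\delta_A,\qquad g(y)\ge d_y-\delta_A.\tag{9}$$
If $A^-=\{z_v\}$, the identity $g(z_v|y)=g(z_v)+g(y|z_v)-g(y)$ now gives
$$g(z_v|y)+\big(u_v-g(z_v)\big)\le\theta_{A,y}.\tag{10}$$
Both terms on the left are nonnegative. Thus all $\delta_A$ and $\theta_{A,y}$ are nonnegative, and $0\le u_v-g(z_v)\le\Delta$.

*Step 3: the rules.* For every rule $(P,v)$, write $z_P=\{z_w:w\in P\}$. By (9) and (10),
$$g(z_v|z_P)\le g(y_v|z_P)+g(z_v|y_v)\le\Delta.$$
Let $J_v=\{z_\emptyset\}\cup\{z_{\{e\}}:e\in v\}$. The rules with $P=\{v\}$ give $g(J_v|z_v)\le(|v|+1)\Delta$. If $|v|\le1$, then $z_v\in J_v$. For larger $v$, induction with the rules $(\{v\setminus e,\{e\}\},v)$ gives $g(z_v|J_v)\le|v|\Delta$. Therefore
$$|g(J_v)-u_v|\le(|v|+1)\Delta.$$
Put $h_1(v)=\kappa\,g(J_v|z_\emptyset)$. This function is almost entropic, it is at most $\kappa$, and
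$$|h_1(v)-\hat h(v)|\le\kappa(|E|+2)\Delta.\tag{11}$$

*Step 4: normalization.* Sum $\theta_{A_\emptyset,y}\ge0$ over the $T$ servers $y\in A_\emptyset^+$, and use $d(A_\emptyset^+)=1+\delta_{A_\emptyset}-u_\emptyset$. We obtain $(T+1)u_\emptyset\ge1-(2T-1)\delta_{A_\emptyset}$, so $u_\emptyset\ge\frac1{T+1}-2\Delta$.

Next, insert $d_{y'_i}\ge u_o-\theta_{A_*,y'_i}$ into the definition of $\delta_{A_*}$. This gives $Tu_o\le1+\Delta$. Hence $\hat h(o)\le1+3\kappa\Delta$, and (11) gives $h_1(o)\le1+\kappa(|E|+5)\Delta$.

Let $h'=h_1/\max\{1,h_1(o)\}$. It differs from $h_1$ by at most $\kappa^2(|E|+5)\Delta$. Together with (11), this proves the stated bound.

In a linear protocol, the answers are affine functions of $M_2$ once $Q$ and $M_{-2}$ are fixed. Their entropies given $D_{z_\emptyset}$ are then proportional to ranks in a quotient space. Averaging and taking the limit gives $h'\in\Gamma^{\rm lin}_E$. ∎

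### D. Proof of Theorem 2

Let $\|\ell\|_1$ be the sum of the absolute values of the coefficients of $\ell$. Choose an integer $\Lambda\ge c\|\ell\|_1$ so large that
$$\ell(\hat h)+\Lambda\Delta=\sum_jw_jd_j-a$$
has all $w_j>0$. The numbers $w_j$ and $a$ are integers. By Lemma 2, every achievable $d$ satisfies $\sum_jw_jd_j\ge a+\ell(h')$. By Lemma 1 and (7), the value $a+\ell(h)$ is achieved with zero error for every $h\in\mathcal H$. Thus
$$\min_{d\in\mathcal R_{f,1}}\sum_jw_jd_j=a+\min\{\ell(h):h\in\bar\Gamma^*_E,\ h(o)\le1\},\tag{12}$$
provided that the minimum on the right is attained in $\mathcal H$.

To remove the weights, replace server $j$ by $w_j$ non-colluding copies. A minimal response set now consists of one copy of each member of a basic set. Sending the same query to all copies gives total download $\sum_jw_jd_j$. Conversely, take an achievable vector for the new structure and keep only the cheapest copy of each server. The result is an achievable $d$ for the old structure, and $\sum_jw_jd_j$ is at most the total download. Both steps preserve linearity and zero error. Hence (12) equals $1/C^f_{\rm PIR}$ for the new structure.

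For (a), take $o=E$ and $T=3$. Then $\mathcal H=\{h\in\bar\Gamma^*_E:h(E)\le1\}$, and the proviso holds by compactness. The bound for linear protocols follows from the last sentence of Lemma 2.

For (b), we need the following lemma, which is a polymatroid form of the reduction from partial secret sharing studied in [17].

**Lemma 3.** Every $h\in\bar\Gamma^*_{\{0\}\cup[n]}$ satisfies
$$C_{\rm NSS}\sum_{j\in[n]}h(j)\ \ge\ \min_{B\in\mathfrak B}h(0|B)-\max_{A\in\mathfrak A}h(0|A).$$

*Proof.* Let $\beta=\max_Ah(0|A)$, let $\gamma$ be the right side, and assume $\gamma>0$. Apply Proposition 2 with $e=0$ and $t=\beta$, and condition on the new element. The resulting function $h'$ has $h'(j)\le h(j)$ and $h'(0|S)=[h(0|S)-\beta]^+$.

Apply Proposition 2 to $h'$ with $e=0$ and $t=\gamma$. The new element $0'$ satisfies $h'(0'|S)=\min\{\gamma,h'(0|S)\}$. This is $0$ on $\mathfrak A$ and $\gamma$ on $\mathfrak B$, which contains $\emptyset$. So (2) holds with the secret $0'$, whose size is $\gamma$. ∎

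Now take $E=\{0\}\cup[n]$, $o=\{0\}$ and $b=n2^n$, and choose $T$ with $T(T-2)/3\ge b$. Put $\sigma=1/C_{\rm NSS}\le b$, and define
$$\eta(h)=h(0)-\sum_{A\in\mathfrak A}h(0|A)-\sum_{B\in\mathfrak B}\big(h(0)-h(0|B)\big),\qquad\ell(h)=\sum_{j\in[n]}h(j)-b\,\eta(h).$$
Lemma 3 gives $\sum_jh(j)\ge\sigma\eta(h)$. If $h(0)\le1$, then $\eta(h)\le1$, and hence $\ell(h)\ge(\sigma-b)\eta(h)\ge\sigma-b$.

Equality holds for an optimizer in Definition 4, scaled to $h(0)=1$. This optimizer has $h(E)\le\sigma\le b$, so it lies in $\mathcal H$. By (12), $1/C^f_{\rm PIR}=(a-b)+\sigma$. ∎

### E. Proof of Corollary 2

(i) Let $E=[4]$ and let $\ell$ be the Ingleton functional
$$I(3;4|1)+I(3;4|2)+I(1;2)-I(3;4).$$
It is nonnegative on $\Gamma^{\rm lin}_E$ [18]. Now take the standard example in which $Z_1,Z_2$ are independent fair bits, $Z_3=Z_1\wedge Z_2$ and $Z_4=Z_1\vee Z_2$. The first three terms vanish and $I(Z_3;Z_4)>0$. By Theorem 2(a), $1/C^f_{\rm PIR}<a$, while linear protocols need download at least $a$.

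(ii) Take the pattern of Section V-A with $o=E=[4]$ and $T=3$. By Lemmas 1 and 2, the affine map $d\mapsto\hat h$ sends the face $\{\Delta=0\}$ of $\mathcal R_{f,1}$ onto $\{h\in\bar\Gamma^*_{[4]}:h([4])\le1\}$. This set is not a polytope, because $\bar\Gamma^*_{[4]}$ is not polyhedral [19].

(iii) Yashfe [20] proved that no algorithm decides whether the rank function of a given matroid is almost entropic. A matroid has this property exactly when all its connected components do. So it suffices to treat a connected matroid on $E$ with $|E|\ge2$ and rank function $r$. Let
$$\ell(h)=\sum_{\text{bases }F}\Big(\sum_{e\in F}h(e)-h(F)\Big)+\sum_{\text{circuits }C}\ \sum_{e\in C}h(e|C\setminus e)-h(E).$$
All terms in the sums are nonnegative. Hence the minimum in Theorem 2(a) is $-1$ exactly when they all vanish for some almost entropic $h$ with $h(E)=1$.

They vanish for $h=r/r(E)$. Conversely, if they vanish, then $h$ is additive on independent sets, and $h(C)=\sum_{e'\in C\setminus e}h(e')$ for every circuit $C$ and every $e\in C$. So $h(e)$ is constant on each circuit, and hence on $E$ by connectedness. Every set has the same value as a maximal independent subset of it. Therefore $h=r/r(E)$.

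Thus $1/C^f_{\rm PIR}=a-1$ if and only if $r$ is almost entropic. ∎

## VI. Proof of Conversion between PIR and NSS

This section proves the two bounds of Theorem 3. The five-server structure is given in Section VII-C.

*Upper bound.* Let $d\in\mathcal R_{f,1}$. Under demand $k$, the limit $H_k$ defines an almost entropic function on $\{0\}\cup[n]$, with $0$ standing for $M_k$ and $j$ for $D_j$. Let $h$ be the average of these functions over $k$. By (1), we have $h(j)\le d_j$ and $h(0|A)=0$ for $A\in\mathfrak A$. For $B\in\mathfrak B$, relation (1) and the independence of the files give
$$h(0|B)=1-\frac1f\sum_kI_1(M_k;D_B)\ \ge\ 1-\frac{d(B)}f.$$
Lemma 3 yields $C_{\rm NSS}\,d([n])\ge1-d([n])/f$. Dividing by $d([n])$ proves the bound.

*Lower bound.* We use the following lemma, proved in the Appendix.

**Lemma 4.** Let $h$ be almost entropic and satisfy (2) with $h(0)=1$, and let $0<\epsilon<1/2$. Along a sequence $N\to\infty$, a secret with $m=\lfloor2^{N(1-2\epsilon)}\rfloor$ values can be shared so that:

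- share $j$ has $Nh(j)+o(N)$ bits;
- for every $B\in\mathfrak B$, the distribution of its shares does not depend on the secret;
- every $A\in\mathfrak A$ recovers a uniform secret with error $o(1)$.

To retrieve file $k$, the user makes an independent sharing of $a_k$ for every possible database $(a_1,\dots,a_f)\in\mathcal M^f$. Server $j$ receives all its shares and returns the one indexed by the true database. User secrecy is exact, and the error vanishes. The rate tends to $(1-2\epsilon)/\sum_jh(j)$. Choose $h$ optimal and let $\epsilon\to0$. ∎

## VII. Examples of Constructions

### A. Arbitrary collusion when all servers respond

Let $\mathfrak A=\{[n]\}$, and let $\mathfrak B$ contain all singletons. Let $\tau$ be the fractional covering number of $[n]$ by sets in $\mathfrak B$. We show that the least total download allowed by (3) is $1+\rho/\tau$.

The case $S=[n]$ of (3) and Shearer's inequality give $\lambda\le H(Y)\le\tau H(X)$, because $H(Y_B)=H(X_B)\le H(X)$. The case $S=\emptyset$ then gives $d([n])\ge1+\rho/\tau$.

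Conversely, LP duality gives rational $t_j\ge0$ with $t(B)\le1$ on $\mathfrak B$ and $t([n])=\tau$. Let $L$ be a common denominator, and assign $Lt_j$ coordinates of $\mathbb F_q^{L\tau}$ to server $j$. Let $Y$ be uniform on this space, and let $X$ be uniform on an MDS code of dimension $L$. With $\lambda=L\tau\log q$ and $d_j=(1+\rho/\tau)t_j/\tau$, condition (3) becomes $1-t(S)/\tau\ge[1-t(S)]^+$, which holds.

For $f=2$, this recovers the two-file capacity of [5]. Without collusion, it recovers the capacity of [7] for $p\ge f/2$. The hypothesis $p\ge f/2$ cannot be dropped from Theorem 1. For two non-colluding servers and $(f,p)=(3,1)$, the formula gives $2$, whereas the optimum is $7/4$ [3].

### B. Non-colluding servers with server secrecy

For a non-colluding structure, the reciprocal of the completely secure SPIR capacity of [2] is
$$\min\{d([n]):\ d\ge0,\ d(A\setminus j)\ge1\text{ for all }j\in A\in\mathfrak A\}.$$

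Indeed, an SPIR protocol gives an NSS protocol of the same rate [2]. Share $j$ is independent of the secret, so the shares in $A\setminus j$ must together be at least as long as the secret.

Conversely, take a rational optimum with common denominator $L$ and a secret $s\in\mathbb F_q^L$. Give player $j$ the symbols $U_i+c_{j,i}\cdot s$ for $1\le i\le Ld_j$, where the $U_i$ are independent and uniform. A response set cancels the $U_i$ by using its longest share, and at least $L$ linear forms in $s$ remain. For generic vectors $c_{j,i}$ over a large field, these forms determine $s$. This linear NSS protocol gives an SPIR protocol of the same rate [2].

### C. Five servers with slow convergence

Let the minimal response sets be $\{1,2\}$, $\{3,4\}$ and $\{1,3,5\}$. Let $\mathfrak B$ consist of $\{1,3\}$ and the sets of size at most one.

Each player turns some forbidden set into a response set, so each share is at least as large as the secret. The shares $(r,\,r+s,\,r,\,r+s,\,r+s)$, with $r$ uniform, attain this bound. Hence $C_{\rm NSS}=1/5$.

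For PIR, let the files lie in $\mathbb F_q^f$, and regard their concatenation $M$ as a vector in $\mathbb F_q^{f^2}$. We use three $f\times f^2$ matrices. The matrix $E_k$ selects file $k$, the matrix $W$ selects the first symbol of every file, and $R$ is uniform. Servers 1 to 4 receive
$$R,\qquad R+E_k,\qquad R+W,\qquad R+W+E_k.$$
Server 5 receives the last $f-1$ rows of $R+E_k$. Each server multiplies its query by $M$.

User secrecy holds because each query is uniform and $(R,R+W)$ does not involve $k$. The sets $\{1,2\}$ and $\{3,4\}$ decode by subtraction. In $\{1,3,5\}$, servers 1 and 3 give the first symbol of $M_k$, and servers 1 and 5 give the remaining symbols. The total download is $5-1/f$ for every $q$, so
$$C^f_{\rm PIR}\ge\frac f{5f-1}>\frac15+\frac1{25f}.$$
This completes the proof of Theorem 3.

## VIII. Conclusion

When at least half of the files are wanted, PIR with any access structure is equivalent to sharing one bit under the entropy constraints (3). For any fixed number of files, response patterns alone can encode every secret sharing capacity and the whole entropy cone. As the number of files grows, the PIR capacity approaches the secret sharing capacity of the same structure, with a gap of at most $1/f$. We do not have an analogue of formula (3) for $p<f/2$, and we do not know whether response sets of three servers suffice in Corollary 2.

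## Appendix: Proof of Lemma 4

Stronger results, with zero error, have recently been obtained for perfect access structures. See Kapre [21] and the work of Peng described there. We include a direct proof of the form needed here, which begins with standard wiretap coding.

*Step 1: almost exact secrecy.* Take $(Z_0,\dots,Z_n)$ from Proposition 1, and let $P$ be the distribution of $Z_{[n]}$. By uniformity and (2), for $B\in\mathfrak B$ the ratio $\Pr[z_B|z_0]/\Pr[z_B]$ is either $0$ or $2^{I(Z_0;Z_B)}=2^{o(N)}$. Its mean over $z_0$ is one. For $A\in\mathfrak A$, each value of $Z_A$ is compatible with $2^{H(Z_0|Z_A)}=2^{o(N)}$ values of $Z_0$.

For each secret $a\in[m]$, draw $\lceil2^{N\epsilon}\rceil$ independent uniform values of $Z_0$. Let $P^a$ be the average of the corresponding conditional distributions of $Z_{[n]}$. Hoeffding's inequality and a union bound over $2^{O(N)}$ events show that, with probability tending to one,
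$$|P^a_B(z_B)-P_B(z_B)|\le N^{-2}P_B(z_B)\qquad\text{for all }a,\ B\in\mathfrak B,\ z_B.\tag{13}$$
A set $A$ fails to decode only if a value drawn for another secret is compatible with its shares. The expected probability of this is at most $m\lceil2^{N\epsilon}\rceil2^{-N+o(N)}\to0$. Fix a choice that satisfies (13) and has vanishing error.

*Step 2: exact secrecy.* By Möbius inversion, there are integers $(\mu_B)_{B\in\mathfrak B}$ with $\sum_{B\supseteq C}\mu_B=1$ for every $C\in\mathfrak B$. Fix $C\in\mathfrak B$. Inverting again over the subsets of $C$ shows that $\sum_{B:\,B\cap C=C'}\mu_B$ is one for $C'=C$ and zero for $C'\subsetneq C$.

Add a symbol $\perp$ to each share alphabet. For a signed measure $\xi$ on the shares of $B$, let $\xi^\perp$ be its extension that gives $\perp$ to all other players. Share the secret $a$ according to
$$\tilde P^a=\Big(1-\frac1N\Big)\Big(P^a+\sum_{B\in\mathfrak B}\mu_B(P_B-P^a_B)^\perp\Big)+\frac1{N|\mathfrak B|}\sum_{B\in\mathfrak B}P_B^\perp.$$
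This measure has total mass one. By (13), for large $N$ the last sum dominates all negative terms, so $\tilde P^a\ge(1-1/N)P^a\ge0$. The error therefore increases by at most $1/N$.

On $C\in\mathfrak B$, the marginal of $\sum_B\mu_B(P_B-P_B^a)^\perp$ is $P_C-P^a_C$, by the property of $\mu$ above. Hence the marginal of $\tilde P^a$ on $C$ does not depend on $a$. ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[2] S. Song and M. Hayashi, "Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure," arXiv:2101.11194.

[3] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

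[5] X. Yao, N. Liu, and W. Kang, "The capacity of private information retrieval under arbitrary collusion patterns," arXiv:2001.03843.

[6] K. Banawan and S. Ulukus, "Asymmetry hurts: Private information retrieval under asymmetric traffic constraints," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[9] J. Cheng, N. Liu, and W. Kang, "The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns," arXiv:2010.08249.

[10] C. Tian, H. Sun, and J. Chen, "A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems," arXiv:2301.02155.

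[11] C. Peikert and B. Waters, "Lossy trapdoor functions and their applications," in *Proc. STOC*, 2008.

[12] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] F. Matúš, "Two constructions on limits of entropy functions," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[15] L. Csirmaz, "Secret sharing and duality," arXiv:1909.13663.

[16] T. Kaced, "Almost-perfect secret sharing," arXiv:1103.2544.

[17] A. Jafari and S. Khazaei, "Partial secret sharing schemes," IACR ePrint 2020/448.

[18] A. W. Ingleton, "Representation of matroids," in *Combinatorial Mathematics and its Applications*, Academic Press, 1971.

[19] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

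[20] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[21] S. Kapre, "Duality can increase the complexity of perfect secret sharing," arXiv:2612.42440.
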